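# When Is a Two-Level Cache a TTL Cache? LIRS and ARC under Bursty and Non-Stationary Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level caches admit an object to their main store only after a repeated request. The timer-based f-TTL algorithm of Basu et al. has been offered as an explanation of their success, but algorithms such as LIRS and ARC have a fixed capacity and no timers. We study this gap for unit-size objects. Our main tool is a deterministic theorem: on any trace satisfying two counting conditions, two timer schedules that keep the deep cache of f-TTL at nearly the same size soon give it nearly the same contents.

We then consider traffic from many independent sources, which may be bursty and non-stationary, subject to uniform regularity and non-degeneracy bounds. On such traffic, LIRS of capacity $\Theta(c)$ tracks an f-TTL cache with deterministic timers in which expired objects pass through the shallow cache. With high probability the two differ in $O(\sqrt{c\log c})$ objects, from any initial state and at any given time after a warm-up of length $O(\log c)$. For stationary traffic this gives the limiting hit rate of LIRS. Under Poisson requests it is at least that of LRU for every popularity distribution with finite mean. No such theorem holds for ARC. On one stationary traffic satisfying the same assumptions, two ARC caches can keep hit rates near 0 and near 1 for a time exponential in their capacity.

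## I. Introduction

Most objects seen by a content delivery server are not worth storing. In the Akamai trace studied by Basu, Sundarrajan, Ghaderi, Shakkottai and Sitaraman [1], about 70% of the objects are requested only once. Practical caches therefore remember the name of a new object and give it lasting space only if it returns soon. LIRS [2], ARC [3] and Akamai's second-hit rule [4] all work this way.

The f-TTL algorithm of [1] expresses this idea with time-to-live (TTL) timers. Once the timers are fixed, objects do not interact, so hit rate and size can be computed even for bursty traffic. Basu et al. present their analysis as support for two-level caches such as ARC. That step needs a link between timers and capacity which has not been established.

**What current analyses leave open.** For LRU the link is the approximation of Fagin and Che [5], [6]. It is proved for shot noise traffic [7] and for independent stationary request processes [8]. An LRU cache and a one-level TTL cache are nested at all times, so equal size implies equal content.

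Two-level caches lack this nesting. In LIRS, the age of the oldest protected object decides which objects are admitted, and these admissions decide the future age. An error could circulate in this loop forever. Existing limit theorems for multi-list variants of LRU [9], [10] assume independent or Poisson requests and do not cover LIRS or ARC.

### A. Main Contributions

1) **A stability theorem for individual traces.** Suppose that inter-request times do not pile up at the admission threshold, and that there is a steady supply of quick repeats followed by silence. Then the size of the deep cache of f-TTL determines its contents and its timer, with exponentially fast forgetting (Theorem 1). No probabilistic assumption is used.

2) **LIRS tracks f-TTL.** Under Assumption 1, which allows bursts, time variation and dependence within each of many independent sources, two capacity equations define unique timers. LIRS follows the resulting timer cache with relative error $O(\sqrt{\log c/c})$, with constants that do not depend on time (Theorem 2). This is the order proved in [8] for LRU under independent stationary requests.

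3) **The hit rate of LIRS.** For replicated stationary sources satisfying Assumption 1, the limiting hit rate depends only on the request rate and the joint law of two consecutive inter-request times (Corollary 1). Under Poisson requests it strictly exceeds that of LRU, unless all objects are equally popular and there are no one-hit wonders (Corollary 2).

4) **ARC can be bistable.** There is a stationary traffic satisfying Assumption 1 on which the start-up of ARC decides whether its hit rate is near 0 or near 1, for an exponentially long time (Theorem 3).

### B. Notations

We write $(x)^+=\max(x,0)$, $|I|$ for the length of an interval, $\triangle$ for symmetric difference and $g(s-)$ for a left limit. The state of a cache at time $t$ includes the effect of a request at time $t$.

## II. System Model and Definitions

### A. Traces

Objects have unit size. Requests occur at distinct times, finitely many in each bounded interval. A request is described by a triple $(p,s,q)$. Here $s$ is its time, and $p$ and $q$ are the times of the preceding and following requests for the same object, with $p=-\infty$ or $q=\infty$ if there is none. We call $s-p$ its *gap*.

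The two levels of the cache have capacities $c$ and $\beta c$, where $\beta>0$ is fixed. The *measure of a trace* gives mass $1/c$ to each of its triples. For a random trace, the *mean measure* is the expectation of this measure.

### B. Content Request Model

**Assumption 1.** The traffic on $\mathbb R$ is a superposition of finitely many independent sources with disjoint catalogs. Its mean measure $\mu$ satisfies the following for every interval $I$, with positive constants $a<b$, $\Lambda,K,\kappa,\gamma,\zeta$ that do not depend on $c$.

- **(A1) Bounded load.** $\mu\{s\in I\}\le\Lambda|I|$ and $\Lambda a\le\min(1,\beta)/2$. If $|I|=3b$ and source $j$ requests $N_j(I)$ distinct objects in $I$, then $\sum_j\mathbb E[e^{\zeta N_j(I)}-1]\le Kc$.
- **(A2) Enough recurring content.** If $|I|=b$, the mean number of objects requested at least twice in $I$ is at least $(1+\beta+\gamma)c$.
- **(A3) Spread-out gaps.** Under $\mu$, the pair $(p,s)$ has a density at most $K$ on the region $a/2\le s-p\le3b$.
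- **(A4) Non-degeneracy.** Both $\mu\{s\in I,\ s-p\le a,\ q-s>b\}$ and $\mu\{s\in I,\ s-p>b,\ q-s>b\}$ are at least $\kappa|I|$.

Sources need not be identical or stationary, and the objects of one source may be dependent. The first quantity in (A4) counts the ends of bursts. The second counts isolated requests, such as one-hit wonders.

We call the traffic *replicated* if it consists of $n$ independent copies of one stationary source, with $c=\alpha_1n$ and $\beta c=\alpha_2n$ for fixed $\alpha_1,\alpha_2>0$.

**Remark 1 (Examples).** Replicating any of the following sources gives Assumption 1. In each case choose $a$ small, then $b$ large, then the remaining constants.

- *Poisson requests.* One object is requested at a random rate $\lambda>0$ of finite mean, and one-hit wonders arrive as a Poisson stream of rate $\omega\ge0$. We require $\alpha_1+\alpha_2<1$. Pareto rates give Zipf popularity with any exponent below 1.
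- *Shot noise.* Objects are born at Poisson times. Each receives Poisson requests of intensity $V\phi(\text{age})$, where $\phi$ is a bounded probability density and the volumes $V$ are i.i.d. with $0<\mathbb EV^2<\infty$.
- *The Markov renewal model of [1].* We require an inter-arrival density that is bounded and positive on $(0,\infty)$, more than $\alpha_1+\alpha_2$ recurring objects, and rare objects that are one-hit wonders.

For a non-stationary example, take several shot noise classes and let each birth rate vary arbitrarily between two positive constants. The mean measure then lies between constant multiples of a stationary one.

### C. Objective

We seek timers, depending only on the law of the traffic, for which a timer cache holds almost the same objects and serves almost the same requests as the fixed-capacity cache. The error should not grow with time or depend on the initial state.

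## III. Two-Level Caching Algorithms

### A. f-TTL with Moving Timers

A *front* is a nondecreasing, right-continuous function $g$ with $t-b\le g(t)\le t-a$. It represents the timer $\theta(t)=t-g(t)$. A request is *accepted* by $g$ if $p\ge g(s-)$. The *deep cache* is

$$C_g(t)=\{(p,s,q)\text{ accepted by }g:\ g(t)\le s\le t<q\}.$$

We identify each triple with its object. A request hits the deep cache if it and the preceding request for its object are both accepted. For $g(t)=t-\theta$, this is the full-filtering f-TTL cache of [1].

For $x\le t$, let $U_g(x,t)$ consist of the objects in $C_g(x)$ and those requested in $(x,t]$. In terms of triples,

$$U_g(x,t)=\{s\le t<q:\ s>x,\ \text{or the request is accepted and }s\ge g(x)\}.$$

Given a nondecreasing $r(t)\le t$, the *timer cache* $(g,r)$ holds $U_g(r(t),t)$. A request hits it if $p>r(s)$, or if the preceding request was accepted and $p\ge g(r(s))$.

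For $g(t)=t-\theta$ and $r(t)=t-\theta^s$, a request with gap at most $\theta$ keeps its object for time $\theta+\theta^s$. Any other request keeps it for time $\theta^s$. This is f-TTL, except that objects leaving the deep cache pass through the shallow cache, and we do not require $\theta^s\le\theta$.

### B. LIRS

LIRS [2] stores $c$ protected objects, called LIR objects, and a queue of $\beta c$ others. It also keeps a *stack* of names in order of last request. The stack is pruned so that its oldest entry is the least recently requested LIR object, and it has no other size limit. A request for $o$ moves $o$ to the top of the stack and has the following effect.

- If $o$ is LIR, it stays LIR.
- If $o$ is not LIR but was in the stack, it becomes LIR and leaves the queue if it was there. The least recently requested LIR object is *demoted* to the newest position in the queue.
- Otherwise $o$ takes the newest position in the queue.

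If the queue overflows, its oldest member is evicted. An initial state is any state with both levels full. It may depend on the trace.

### C. ARC

ARC [3] with capacity $m$ keeps a directory of two lists $L_1,L_2$ in order of last request. Each $L_i$ has a recent part $T_i$, which is stored, and an older part $B_i$, of which only the names are kept. A target $v\in[0,m]$ starts at 0.

- A request found in the directory moves its object to the top of $T_2$. If it is found in $B_1$, then $v$ first rises by $\max(1,|B_2|/|B_1|)$. If it is found in $B_2$, then $v$ first falls by $\max(1,|B_1|/|B_2|)$. Both updates are clipped to $[0,m]$.
- Any other request inserts its object at the top of $T_1$. Beforehand, the oldest entry of $L_1$ is deleted if $|L_1|=m$. Otherwise, the oldest entry of $L_2$ is deleted if the directory has $2m$ entries.
- When storage must be freed, the oldest member of $T_1$ moves to $B_1$ if $|T_1|>v$, or if $|T_1|=v>0$ and the request was found in $B_2$. Otherwise the oldest member of $T_2$ moves to $B_2$.

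Always $|L_1|\le m$. Nothing is evicted until the directory has $m$ entries. From then on, $|T_1|+|T_2|=m$ and $|B_1|+|B_2|\le m$.

## IV. Analysis of Two-Level Caches

### A. Main Results

**Theorem 1.** *Let $\mu$ be the measure of a trace, or a mean measure. Let $f,g$ be fronts and $\delta\ge0$. Suppose that for every interval $I\subset[0,T]$ with $|I|\le b$ and every $z\ge0$,*

$$\mu\{s\in I,\ a\le s-p\le b,\ |p-g(s-)|\le z\}\le K|I|z+\delta,\tag{R1}$$

$$\mu\{s\in I,\ s-p\le a,\ q-s>b\}\ge\kappa|I|-\delta.\tag{R2}$$

*Suppose also that $\mu(C_f(t))$ and $\mu(C_g(t))$ are within $\delta$ of 1 for all $t\in[b,T]$. Then for all such $t$,*

$$\kappa|f(t)-g(t)|+\mu\big(C_f(t)\triangle C_g(t)\big)\le M\big(\delta+e^{-t/(Mb)}\big),\tag{1}$$

*where $M$ depends only on $Kb/\kappa$. For a trace, if $[t,t+b]\subset[2b,T]$, the number of requests in this interval that hit exactly one of the two deep caches is at most $c$ times the right side of (1).*

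Condition (R1) does not involve $f$. Thus $f$ may come from any feedback rule that holds the size near $c$. The next lemma shows that LIRS is such a rule.

**Lemma 1.** *Run LIRS from any state at time $t_0$. Suppose that within $[t_0,T]$, fewer than $c$ objects are requested in each interval of length $a$, and more than $c$ objects are requested at least twice in each interval of length $b$. Then there is a front $f$ such that, for $t_0+3b\le x\le t\le T$:*

1. *the set of LIR objects at time $t$ is $C_f(t)$;*
2. *the whole content of LIRS at time $t$ either contains $U_f(x,t)$ or is contained in it.*

We now turn to random traffic.

**Proposition 1.** *Under Assumption 1, there are a unique front $g$ and a unique function $r$ with $r(t)\in[t-b,t]$ such that*

$$\mathbb E|C_g(t)|=c,\qquad \mathbb E|U_g(r(t),t)|=(1+\beta)c\qquad\text{for all }t\in\mathbb R.\tag{2}$$

*Both are continuous and nondecreasing.*

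**Theorem 2.** *Under Assumption 1, there is a constant $M$, depending only on $\beta$ and the constants of the assumption, with the following property. Let $c\ge M$ and $t\ge M\log c$. With probability at least $1-c^{-2}$, for every state of LIRS at time 0:*

1. *throughout $[t,t+b]$, the contents of LIRS and of the timer cache defined by (2) differ in at most $M\sqrt{c\log c}$ objects;*
2. *at most $M\sqrt{c\log c}$ requests in $[t,t+b]$ hit one cache and miss the other.*

The first bound is optimal up to the logarithm. Under shot noise the size of the timer cache is Poisson with mean $(1+\beta)c$, whereas the size of LIRS is constant.

For replicated traffic, let $\bar\lambda$ be the request rate of one source. Let $X'$ and $X$ be the gaps before and after a typical request. Either may be infinite.

**Corollary 1.** *For replicated traffic satisfying Assumption 1, the timers are constants $\theta,\theta^s$ determined by*

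$$\bar\lambda\,\mathbb E\big[\min(X,\theta)\mathbf 1\{X'\le\theta\}\big]=\alpha_1,\qquad \bar\lambda\,\mathbb E\min\big(X,\ \theta^s+\theta\mathbf 1\{X'\le\theta\}\big)=\alpha_1+\alpha_2.\tag{3}$$

*As $n\to\infty$, the hit rate of LIRS on $[t,t+b]$ converges in probability to*

$$h_{\rm LIRS}=\mathbb P\big(X\le\theta^s+\theta\mathbf 1\{X'\le\theta\}\big),$$

*uniformly in $t\ge M\log c$ and in the initial state.*

**Corollary 2.** *For the Poisson traffic of Remark 1, $h_{\rm LIRS}$ is at least the limiting hit rate of LRU with the same total capacity. This holds for every split $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$. The inequality is strict unless $\omega=0$ and $\lambda$ is constant.*

For ARC, even the limiting hit rate can depend on the initial state.

**Theorem 3.** *For every $\epsilon>0$ there are a stationary source and constants $W,t_0,\rho>0$ with the following properties.*

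1. *The superposition of $m$ copies satisfies Assumption 1 for every fixed split of the total capacity $m$. If the share of the queue is small enough, $h_{\rm LIRS}\ge1-\epsilon$.*
2. *Start two empty ARC caches of capacity $m$ at time 0. Give the first every request, and give the second only the requests for objects born after time 0. From time $t_0$ on, they receive identical requests. For large $m$, with probability at least $1-e^{-\rho m}$, on every interval of length $W$ in $[t_0,e^{\rho m}]$ the first has hit rate at most $\epsilon$ and the second at least $1-\epsilon$.*

**Remark 2 (The role of (R2)).** Without this condition LIRS need not forget its initial state. Take batches of $2c$ objects, each requested twice. Let $F_k$ and $S_k$ be the blocks of first and second requests of batch $k$, in the order $\dots,S_{k-1},F_{k+1},S_k,F_{k+2},S_{k+1},\dots$.

Suppose that just before $S_{k+1}$ the LIR set has $j$ objects of batch $k-1$ and $c-j$ of batch $k$, where $0<j<c$. Exactly $j$ objects of batch $k+1$ are promoted before $F_{k+1}$ is pruned from the stack. Hence the split $\{j,c-j\}$ persists forever.

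### B. Proof Sketch of Main Results

Complete proofs are in the Appendix.

**Stability.** Among requests too recent to have expired under either front, consider those accepted only by $f$ and those accepted only by $g$. Since the two caches have nearly equal size, the cache with fewer of these requests must make up the difference with older objects. It therefore has the longer timer, and only its population receives new members.

Up to errors of order $\delta$, the smaller population thus grows at a rate at most proportional to its distance from the larger one. It cannot close that distance in bounded time, and all members of both populations leave within time $b$. So the larger population shrinks by a constant factor in each period of length $2b$.

**Random traffic.** The conditions of Theorem 1 concern counts that are sums over independent sources. We need them only during the last $O(\log c)$ units of time, which makes Theorem 2 uniform in time.

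**ARC.** The admission window of ARC is set by its miss stream. When recurring objects miss, they flush one another out of $L_1$ and keep missing. When they are already in $L_2$, the window is long and new recurring objects are promoted. Both situations sustain themselves.

## V. Related Work

**TTL approximations for LRU.** The approximation is due to Fagin [5] and Che, Tung and Wang [6]. Leonardi and Torrisi [7] justify it for shot noise. Jiang, Nain and Towsley [8] do so for independent stationary ergodic processes and give convergence rates.

**Multi-level policies.** Hirade and Osogami [9] study 2Q in a fluid limit with Poisson requests. Gast and Van Houdt [10] obtain transient limits of LRU($\mathbf m$) and $h$-LRU under independent requests, whose fixed points are TTL approximations. Garetto, Leonardi and Martina [11] and Wang, Desnoyers and Van Houdt [12] derive approximations for further policies and validate them by simulation. We know of no earlier limit theorem for LIRS.

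**Filtering.** The f-TTL structure, including the use of one timer for both admission and deep expiry, comes from [1]. The single-crossing argument for Corollary 2 follows the proof of Lemma 1 there. That paper also discusses a three-object example of a two-level timer cache that remembers its initial state. Theorem 3 gives a large-system effect of this kind for ARC.

**Order-preserving dynamics.** The proof of Theorem 1 was guided by the observation of Crandall and Tartar [13] that order-preserving maps which conserve mass are nonexpansive in $L^1$. We need strict contraction in the presence of errors, and prove it directly.

## VI. Conclusions

Under Assumption 1, f-TTL with expired objects passing through its shallow cache describes a large LIRS cache, even as the traffic changes. For replicated stationary traffic, the limiting hit rate at any admissible capacity can be computed from the request rate and the distribution of consecutive gaps. Under the same assumption, no prediction that ignores the initial state can describe ARC on subexponential time scales.

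The results are asymptotic. The constant in Theorem 1 is exponential in $Kb/\kappa$, so our bounds do not establish accuracy at a particular practical cache size. Variable object sizes and implementations that truncate the LIRS stack are not covered.

## Appendix A. Proof of Main Results

### A.1 Stability

**Proof of Theorem 1.** For $t\in[b,T]$, consider the triples with $\max(f(t),g(t))\le s\le t<q$. Let $P_f(t)$ be the mass of those accepted by $f$ but not by $g$. Define $P_g(t)$ symmetrically, and put $D=\max(P_f,P_g)\le1+\delta$.

*Step 1: the populations control the fronts.* Suppose $f(t)\le g(t)$. Then $C_g(t)\setminus C_f(t)$ has mass $P_g(t)$. The set $C_f(t)\setminus C_g(t)$ contains the triples counted by $P_f(t)$. It also contains those counted in (R2) for $I=[f(t),g(t))$, because every front accepts them and $q>s+b\ge t$.

The masses of the two set differences are within $2\delta$ of each other. Hence

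$$P_f+\kappa(g-f)-\delta\le P_g+2\delta.$$

Together with the symmetric case, this gives

$$\kappa(g-f)^+\le(P_g-P_f)^++3\delta,\qquad \kappa(f-g)^+\le(P_f-P_g)^++3\delta,\tag{4}$$

$$\mu(C_f\triangle C_g)\le2D+2\delta.\tag{5}$$

It remains to bound $D$.

*Step 2: a short interval.* Put $J=\max(2,\lceil4Kb/\kappa\rceil)$ and $h=2b/J$, so that $h\le b$ and $Kh/\kappa\le1/2$. Fix an epoch $E=[t,t+2b]\cap[b,T]$, where $t\in[b,T]$. Define

$$\bar D=\sup_ED,\qquad w_i=\bar D-P_i+6\delta\quad(i\in\{f,g\}).$$

Let $[u,u']\subset E$ have length at most $h$. Let $N_f(u,u')$ be the mass of the requests in $(u,u']$ accepted by $f$ but not by $g$, and define $N_g$ symmetrically.

A request counted by $N_f$ satisfies $f(s-)\le p<g(s-)$. Its gap is therefore in $[a,b]$, and by (4),

$$|p-g(s-)|\le\big(\sup\nolimits_{[u,u']}w_f-3\delta\big)/\kappa.$$

The same holds for $N_g$ with $w_g$. So (R1) gives

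$$N_i(u,u')\le\tfrac12\big(\sup\nolimits_{[u,u']}w_i-3\delta\big)+\delta\le\tfrac12\sup\nolimits_{[u,u']}w_i.$$

Since fronts are nondecreasing, a triple can join a population only at its own request time. Thus $w_i(u')\ge w_i(x)-N_i(u,u')$ for every $x\in[u,u']$. Taking the supremum over $x$ yields

$$\sup\nolimits_{[u,u']}w_i\le2w_i(u'),\qquad N_i(u,u')\le w_i(u').\tag{6}$$

*Step 3: one epoch.* Iterating (6) gives $w_i(t)\le2^Jw_i(u)$ for all $u\in E$. The infimum of $w_i(u)$ over $i$ and $u$ is $6\delta$, while $\min_iw_i(t)=\bar D-D(t)+6\delta$. Therefore

$$\bar D+6\delta\le D(t)+6\cdot2^J\delta.\tag{7}$$

Now suppose $t'=t+2b\le T$. Every triple counted by $P_i(t')$ has $s\ge t'-b>t$. Divide the epoch into $J$ intervals of length $h$ and apply (6) backwards from $t'$:

$$P_i(t')\le\sum_{k=0}^{J-1}2^kw_i(t')=(2^J-1)\big(\bar D+6\delta-P_i(t')\big).$$

Rearranging and using (7), we obtain

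$$D(t+2b)\le(1-2^{-J})\big(D(t)+6\cdot2^J\delta\big).$$

It follows that $D(b+2bk)\le(1+\delta)(1-2^{-J})^k+6\cdot4^J\delta$. Inequality (7) covers the times in between, including a final incomplete epoch. With (4) and (5), this proves (1).

*Step 4: hits.* Suppose a request in $[t,t+b]$ hits exactly one deep cache. Either the fronts disagree on accepting it, or both accept it and they disagree on its predecessor. In the second case the predecessor lies in $[t-b,t+b]$.

The fronts disagree on at most one request at time $t-b$; when that request exists, it is counted by $D(t-b)$. By (R1), the other disagreements account for at most $3c(Kbz+\delta)$ requests, where $z=\sup_{[t-b,t+b]}|f-g|$. Our bounds on $D$ and $z$ finish the proof after increasing $M$. ∎

### A.2 The LIRS Process

**Proof of Lemma 1.** Let $t\ge t_0+b$, and suppose that some object which is LIR at time $t$ was not requested in $(t-b,t]$. It was then LIR throughout that interval. It lay below each object requested in the interval from that request on, so none of those objects was subsequently pruned or demoted. Every object requested twice in the interval is therefore LIR at time $t$. There are more than $c$ of them, a contradiction.

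Let $f(t)$ be the time of the last request for the oldest LIR object. We have shown $f(t)>t-b$. Since $c$ objects were requested in $[f(t),t]$, also $f(t)<t-a$. The function $f$ is nondecreasing. Keep it on $[t_0+2b,T]$ and extend it to a front in any way.

A request at a time $s>t_0+2b$ finds its object in the stack exactly when $p\ge f(s-)$. This is exactly when the object is LIR after the request. Until it is requested again, the object stays LIR as long as $f$ has not passed $s$. This proves part 1.

For part 2, give each non-LIR object a stamp equal to the later of its last request and its last demotion. Order the initial stamps so that the initial queue members are the most recent. Each request creates at most one new stamp. In each of the three cases of the algorithm, the queue continues to hold the $\beta c$ non-LIR objects with the latest stamps.

The set $U_f(x,t)$ consists of the objects that were LIR at time $x$ or were requested in $(x,t]$. These are exactly the objects that are LIR at time $t$, together with the non-LIR objects stamped after $x$. Hence this set and the content of LIRS are nested. ∎

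### A.3 The Capacity Equations

**Proof of Proposition 1.** Here $\mu$ is the mean measure.

*Approximate solutions.* For a large integer $k$, put $g_k(t)=t-a$ for $t\le-k$. After time $-k$, keep $g_k$ constant except at multiples of $1/k$. At such a time, if $\mu(C_{g_k})$ exceeds 1, raise $g_k$ until it equals 1. This changes no earlier acceptance. By (A1), the mass is continuous in the present value of the front and is at most $1/2$ at the value $t-a$. So the step is possible and $g_k(t)\le t-a$.

While the front is constant, no object leaves the deep cache, and its mass grows at rate at most $\Lambda$. The mass is therefore always at most $1+\Lambda/k$, and it is at least 1 after the first raise.

If $g_k(t)\le t-b$, every object requested twice in $(t-b,t]$ would be in the deep cache. For large $k$ this contradicts (A2). Hence $g_k$ is a front, and the first raise occurs by time $-k+b$.

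*Existence.* By Helly's selection theorem, a subsequence converges to a front $g$ at all continuity points of $g$. Fix such a point $t$. The indicator of $C_{g_k}(t)$ converges to that of $C_g(t)$ unless $s=g(t)$, or $s$ is a discontinuity of $g$, or $p=g(s)$. These sets are null by (A1) and (A3). Dominated convergence gives $\mu(C_g(t))=1$.

Take continuity points $t<t'\le t+a$. As sets of triples, $C_g(t')\setminus C_g(t)$ has mass at most $\Lambda(t'-t)$. By (A4), $C_g(t)\setminus C_g(t')$ has mass at least $\kappa(g(t')-g(t))$. The two masses are equal, so $g$ is Lipschitz with constant $\Lambda/\kappa$. In particular every point is a continuity point.

*Uniqueness.* Two solutions satisfy the hypotheses of Theorem 1 on every time interval, with $\delta=0$ and with $2K$ in place of $K$. Moving the start of the interval to $-\infty$ shows that they coincide.

*The second timer.* Put $H(x,t)=\mu(U_g(x,t))$. For $t-b\le x<x'\le t$,

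$$\kappa(x'-x)\le H(x,t)-H(x',t)\le\Lambda(1+\Lambda/\kappa)(x'-x).\tag{8}$$

The lower bound counts the isolated requests of (A4) in $(x,x']$. The upper bound counts all requests in $(x,x']$ and in $[g(x),g(x'))$.

By (A1) and (A2), $H(t-a,t)\le1+\beta/2$ and $H(t-b,t)\ge1+\beta+\gamma$. So $H(r(t),t)=1+\beta$ has a unique solution, and

$$t-b+\gamma'\le r(t)\le t-a\tag{9}$$

for a constant $\gamma'>0$. Finally, $H$ is continuous and nondecreasing in $t$, so $r$ is too. ∎

### A.4 Random Traffic

In this subsection, implied constants depend only on $\beta$ and the constants of Assumption 1, and $c$ is large.

**Lemma 2.** *Fix a time range of length at most $c$. For some $\delta=\Theta(\sqrt{\log c/c})$, with probability at least $1-c^{-2}$, all the following counts are within $\delta c$ of their means. Here $I$ and $[x,u]$ are arbitrary subintervals of the range, of length at most $b$.*

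1. *The numbers of objects requested at least once, and at least twice, in $I$.*
2. *The number of requests with $s\in I$, $s-p\le a$ and $q-s>b$.*
3. *The number of requests with $s\in I$, $a/2\le s-p\le3b$ and $|p-\varphi(s)|\le z$, for $\varphi\in\{g,r,g\circ r\}$ and $0\le z\le3b$.*
4. *The size of $U_g(x,u)$.*

*Proof.* We use Bernstein's inequality [14]: if independent $Z_j\ge0$ satisfy $\sum_j\mathbb EZ_j^k\le k!\,VB^{k-2}/2$ for all integers $k\ge2$, then

$$\mathbb P\Big(\Big|\sum\nolimits_j(Z_j-\mathbb EZ_j)\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(V+By)}\Big).$$

Each listed count is a sum over sources. An object contributes at most $1+2b/a$, and only if it is requested in a fixed interval of length $3b$. Since $(\zeta N)^k/k!\le e^{\zeta N}-1$, (A1) gives the moment condition with $V=O(c)$ and $B=O(1)$. Thus a fixed count deviates by $O(\sqrt{c\log c})$, except with probability at most any prescribed power of $1/c$.

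Each family has at most three real parameters. Divide their range into polynomially many cells of side $1/c$. Within a cell, bound the count below by the objects or requests that qualify throughout the cell, and above by those that qualify somewhere in it. The preceding estimate applies to both bounds.

The two bounds differ only through requests in a bounded number of time intervals of length $O(1/c)$, or in strips of that width in the $(p,s)$ plane. For family 4 this uses the Lipschitz property of $g$. By (A1) and (A3), their means differ by $O(1)$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Put $t_0=t-M_1\log c\ge0$ for a large constant $M_1\le M$. Work on the event of Lemma 2 for $[t_0,t+b]$. This event depends only on the trace.

*The LIR set.* By (A1) and (A2), Lemma 1 applies to whatever state LIRS has at time $t_0$. Let $f$ be its front. By (A3) and (A4), the trace satisfies (R1), with constant $2K$, and (R2). Since $C_g(u)=U_g(u,u)$, the size of $C_g(u)$ is within $\delta c$ of $c$.

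Apply Theorem 1 with time origin $t_0+2b$. If $M_1$ is large enough, there is $z=O(\delta)$ such that

$$|f-g|\le z\quad\text{and}\quad|C_f\triangle C_g|\le zc\qquad\text{on }[t-3b,t+b].\tag{10}$$

*Contents.* Let $u\in[t-a,t+b]$ and $x\in[u-b,u]$. As sets of objects, $U_f(x,u)\triangle U_g(x,u)\subset C_f(x)\triangle C_g(x)$. Hence

$$\big||U_f(x,u)|/c-H(x,u)\big|\le z+\delta.\tag{11}$$

Let $\mathcal L(u)$ be the content of LIRS. It is nested with $U_f(r(u),u)$, and their sizes differ by at most $(z+\delta)c$. Therefore

$$|\mathcal L(u)\triangle U_g(r(u),u)|\le(2z+\delta)c,$$

which proves part 1.

*Hits.* Put $y=(z+\delta)/\kappa$. By (9), $r(u)\pm y\in[u-b,u]$ for large $c$. Then (8), (11) and the nesting give

$$U_f(r(u)+y,u)\subset\mathcal L(u)\subset U_f(r(u)-y,u).$$

Consider a request $(p,s,q)$ with $s\in[t,t+b]$. Choose $u<s$ so close to $s$ that no request lies in $[u,s)$ and $|r(u)-r(s)|\le y$. Its object belongs to $U_f(x,u)$ exactly when $p>x$, or when its predecessor was accepted by $f$ and $p\ge f(x)$.

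For $x=r(u)\pm y$, both $|x-r(s)|$ and $|f(x)-g(r(s))|$ are at most

$$y'=z+2y(1+\Lambda/\kappa)=O(\delta).$$

So LIRS and the timer cache give the same outcome unless one of the following holds:

- $|p-r(s)|\le y'$;
- $|p-g(r(s))|\le y'$;
- $p>t-3b$, and $f$ and $g$ disagree on accepting the predecessor.

In the last case, (10) shows that the predecessor $(p',p,s)$ satisfies $|p'-g(p)|\le z$. For large $c$, all three cases are counted by family 3 of Lemma 2 over a bounded number of intervals. By (A3), these counts total $O(\delta c)$. ∎

### A.5 Stationary and Poisson Traffic

**Proof of Corollary 1.** The mean measure is invariant under time shifts and does not depend on $n$. By uniqueness in Proposition 1, $g(t)=t-\theta$ and $r(t)=t-\theta^s$. By Little's law, the equations (2) become (3).

The numbers of requests and of timer hits in $[t,t+b]$ are sums of $n$ i.i.d. integrable variables whose laws do not depend on $t$. Attributing each hit to the preceding request and using stationarity, their means per source are $\bar\lambda b$ and $\bar\lambda b\,h_{\rm LIRS}$. The law of large numbers and Theorem 2 give the result. ∎

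**Proof of Corollary 2.** Let $\alpha=\alpha_1+\alpha_2$, and let $\tau$ solve

$$\mathbb E[1-e^{-\lambda\tau}]+\omega\tau=\alpha.$$

By (A2), $\tau<b$. For each small fixed $\xi>0$, Lemma 2 shows that with probability tending to 1, LRU lies between the one-level TTL caches with timers $\tau\pm\xi$. Its limiting number of hits per source and unit time is thus $\mathbb E[\lambda(1-e^{-\lambda\tau})]$.

An object of rate $\lambda$ is in the deep cache with probability $(1-e^{-\lambda\theta})^2$. It is therefore absent from the timer cache with probability

$$e^{-\lambda\theta^s}\big(2e^{-\lambda\theta}-e^{-2\lambda\theta}\big)=e^{-\lambda\psi(\lambda)},\qquad \psi(\lambda)=\theta^s+\theta-\frac{\log(2-e^{-\lambda\theta})}{\lambda}.$$

The function $\log(2-e^{-x})$ is strictly concave and vanishes at 0. Hence $\psi$ increases strictly from $\theta^s$ to $\theta^s+\theta$.

Put $\Delta(\lambda)=e^{-\lambda\tau}-e^{-\lambda\psi(\lambda)}$. Equality of the two capacities says that $\mathbb E\Delta(\lambda)=\omega(\tau-\theta^s)$. Comparing signs rules out both $\tau\le\theta^s$ and $\tau\ge\theta^s+\theta$. So $\psi(\lambda_0)=\tau$ for some $\lambda_0>0$, and $\Delta(\lambda)$ has the sign of $\lambda-\lambda_0$.

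The gain in hits per source and unit time is

$$\mathbb E[\lambda\Delta(\lambda)]=\mathbb E[(\lambda-\lambda_0)\Delta(\lambda)]+\lambda_0\omega(\tau-\theta^s).$$

Both terms are nonnegative. They both vanish only if $\lambda=\lambda_0$ almost surely and $\omega=0$. ∎

### A.6 Bistability of ARC

**Proof of Theorem 3.** Choose an even integer $W\ge\max(100,7/\epsilon)$. Put $\eta=1/W$, $R=W^3$ and $t_0=2R$. A source creates new objects in three independent Poisson streams. Each object is first requested at its birth.

- *Sessions* are born at rate $(1-3\eta)\eta^3$. Each has $R+1$ requests, with independent gaps uniform on $[1,1+\eta]$.
- *Pairs* are born at rate $\eta^3$. Each has two requests, with a gap uniform on $[0,1]$.
- *One-hit wonders* are born at rate $4\eta$.

The load and the gap density are bounded, and the number of objects requested in an interval is Poisson. Pairs give (A2) for large $b$ and the first part of (A4). One-hit wonders give the second part. So Assumption 1 holds. Objects born before time 0 have no request after $t_0$.

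*A typical event.* For small $\rho>0$ and large $m$, the following hold throughout $[0,e^{\rho m}]$ with probability at least $1-e^{-\rho m}$.

- **(E1)** Each open interval of length 1 has more than $m$ requests for sessions and one-hit wonders.
- **(E2)** In each interval of length 2, at most $9\eta m$ objects are born.
- **(E3)** In each interval of length 2, at most $(1-2\eta)m$ distinct sessions and pairs are requested.
- **(E4)** In each interval of length $W+2$, at most $\eta m$ sessions and pairs are born.
- **(E5)** More than $m$ one-hit wonders arrive in $[0,W]$.

Indeed, each count is Poisson. Divided by $m$, their means are respectively at least $1+\eta$, at most $8\eta+4\eta^3$, at most $1-\frac52\eta+5\eta^3$, at most $3\eta^2$, and equal to 4. Each has a fixed margin. Enlarge or shrink the intervals to a fine fixed grid, and apply Poisson tail bounds and a union bound.

*LIRS.* Suppose $\alpha_2\le\eta$, so that $\alpha_1\ge1-\eta$. At $\theta=1+\eta$, the left side of the first equation in (3) is at most the normalized mean in (E3), which is below $\alpha_1$. Hence $\theta>1+\eta$, and only first and second requests can miss the timer cache. These occur at rate at most $5\eta$ per source, while the total rate exceeds 1. This proves part 1.

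*The first ARC cache.* We claim that no session request is found in the directory. Consider the first one that is. The preceding request for its object put the object in $L_1$, at least one time unit earlier.

By (E1), more than $m$ other sessions and one-hit wonders have since entered $L_1$. None has moved to $L_2$, by the choice of the request. None has been deleted, since an older entry is still present. This contradicts $|L_1|\le m$.

Thus only second requests of pairs can hit. An interval of length $W$ has at most $\eta m$ of these and more than $Wm$ requests. The hit rate is at most $\eta^2$.

*The directory of the second ARC cache.* We claim that every request other than an object's first is found in the directory. At a first failure, the object was deleted less than two time units after its preceding request.

If it was deleted from $L_1$, it was the oldest of $m$ entries. All of these were inserted by first requests during those two units, contradicting (E2). If it was deleted from $L_2$, it was the oldest of more than $m$ sessions and pairs requested during those two units, contradicting (E3).

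*Increases of the target.* By (E5), the cache fills by time $W$. At that moment $|L_1|\ge(1-\eta)m$, by (E4). After any request that deletes from $L_1$, we have $|L_1|=m$. From either kind of moment until the next deletion, the entries then in $L_1$ can leave only through second requests, and at most $\eta m$ do so by (E4). Hence $|L_1|\ge(1-2\eta)m$ at all times after the cache fills.

A request found in $B_1$ is a second request. Its object was born less than two time units earlier, and every member of $T_1$ was born after it. So $|T_1|\le9\eta m$ and

$$|B_1|\ge(1-11\eta)m>|B_2|.$$

Each such request therefore raises $v$ by at most 1. In an interval of length $W$ there are at most $\eta m$ of them, and $v$ rises by at most $\eta m$ in total.

*Requests found in $B_2$.* Call a move from $T_2$ to $B_2$ *premature* if the object is requested again. At a premature move, all members of $T_2$ were requested in the last two time units. By (E3), $|T_1|\ge2\eta m$. The replacement rule chose $T_2$, so $v\ge2\eta m$.

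Fix an interval of length $W$. Each request found in $B_2$ that leaves $v>0$ lowers $v$ by at least 1, so there are at most $(1+\eta)m$ of these. Once such a request leaves $v=0$, the target stays at most $\eta m$ for the rest of the interval, and no further premature move occurs. This request and all later ones found in $B_2$ use distinct entries that were already in $B_2$, so there are at most $m$ of them.

*The hit rate.* The misses in the interval consist of at most $4.5m$ first requests, $\eta m$ requests found in $B_1$, and $(2+\eta)m$ requests found in $B_2$. Their total is below $7m$. After time $t_0$ the interval contains more than $Wm$ requests, so the hit rate is at least $1-7\eta\ge1-\epsilon$. ∎
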